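\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Optimal Sample Complexity of Linear Contracts\\ with Few Offers per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-optimal linear contract can be learned with probability $1-\delta$ from $O(\ln(1/\delta)/\eps^2)$ sampled agents \citep{hogsgaard}, by an algorithm that tries $\Theta(1/\eps)$ contracts on every one of them. We ask how many agents are needed when each can be offered only $k\ge2$ contracts, and show that the answer is
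\[
\Theta\Bigl(\Bigl(1+\frac{\ln^2(1/\eps)}{k}\Bigr)\frac{\ln(1/\delta)}{\eps^2}\Bigr).
\]
If an offer may depend on the same agent's earlier responses, $k$ is replaced by $2^k$. The upper bound comes from a recursive selection procedure that avoids a union bound over contracts. We also determine, up to constant factors, the sample complexity when the experiment is fixed in advance, and that of estimating the whole utility curve. With unlimited offers, estimating the curve is no harder than finding its maximum. With few offers it is strictly harder, and polynomially so for experiments fixed in advance.
\end{abstract}

\section{Introduction}

Before a platform changes the share of revenue that it pays its creators, it may test candidate shares on a small group of them. Such a pilot study is limited both by the number of participants and by the number of contracts that one participant can be asked to work under. \citet{hogsgaard} uses this example to motivate the offline model of \citet{pseudo}, and determines the optimal number of participants. His algorithm, however, evaluates a grid of $\Theta(1/\eps)$ contracts on each of them. For an accuracy of one percent, every participant must respond to about four hundred contracts. We ask how many of these offers are necessary, and how many additional participants make up for having fewer.

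We use the standard model. There are $n$ actions and $m$ outcomes, with rewards $r\in[0,1]^m$. An agent's type $\theta=(f,c)$ assigns to each action $i$ a distribution $f_i$ over outcomes and a cost $c_i\ge0$, where $c_1=0$. Under the linear contract $\alpha\in[0,1]$, the agent takes an action maximizing $\alpha\langle f_i,r\rangle-c_i$, with ties resolved in the principal's favor. We write $r_p(\theta,\alpha)$ for the expected reward of this action, so the principal's utility is $u_p(\theta,\alpha)=(1-\alpha)r_p(\theta,\alpha)$. For an unknown distribution $\cD$ over types, let
\[
u_p(\cD,\alpha)=\E_{\theta\sim\cD}[u_p(\theta,\alpha)],\qquad \OPT=\sup_{\alpha\in[0,1]}u_p(\cD,\alpha).
\]

A \emph{$k$-offer pilot} is a randomized algorithm that meets $s$ independent agents $\theta_1,\dots,\theta_s\sim\cD$, one at a time and once each, and makes at most $k$ offers to each. Offering $\alpha$ to agent $i$ reveals $u_p(\theta_i,\alpha)$. This is the exact utility oracle of \citet{hogsgaard}, applied to a single agent.

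The offers are \emph{committed} if all offers to an agent are chosen before she responds to any of them. They are \emph{responsive} if they may depend on her earlier responses. We treat both cases at once by setting
\[
K=k\ \text{ for committed offers},\qquad K=2^k\ \text{ for responsive offers}.
\]
In general a pilot is \emph{sequential}, meaning that the offers to an agent may depend on the responses of earlier agents. It is \emph{offline} if they do not, so that all agents can take part at the same time.

A pilot \emph{learns} if, for every $\cD$, with probability at least $1-\delta$ it returns $\widehat\alpha$ with $u_p(\cD,\widehat\alpha)\ge\OPT-\eps$. The sample complexity is the least $s$ for which this is possible for all $n$, $m$ and $r$. Throughout, $0<\delta\le1/4$ and $0<\eps\le\eps_0$ for a small absolute constant $\eps_0$. All hidden constants are absolute, and
\[
L=\ln(1/\eps),\qquad \Delta=\ln(1/\delta).
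\]

\begin{theorem}[Main Result]\label{thm:main}
For every $k\ge2$, the sample complexity of learning is
\[
\Theta\Bigl(\frac{\Delta}{\eps^2}+\frac{L^2\Delta}{K\eps^2}\Bigr)\ \text{ for sequential pilots},\qquad
\Theta\Bigl(\frac{\Delta}{\eps^2}+\frac{L^2(L+\Delta)}{K\eps^2}\Bigr)\ \text{ for offline pilots}.
\]
\end{theorem}

A principal may also want to compare contracts that are not optimal. Finitely many offers cannot locate a jump of $u_p(\cD,\cdot)$ exactly, so we ask for accuracy on the grid $D_\eps=\{\eps,2\eps,\dots,\lfloor1/\eps\rfloor\eps\}$. A pilot \emph{estimates} if, for every $\cD$, with probability at least $1-\delta$ it returns $\widehat u$ with $|\widehat u(\alpha)-u_p(\cD,\alpha)|\le\eps$ for all $\alpha\in D_\eps$.

\begin{theorem}[Uniform Estimation]\label{thm:est}
For every $k\ge2$, the sample complexity of estimation is
\[
\Theta\Bigl(\frac{\Delta}{\eps^2}+\frac{L^2(L+\Delta)}{K\eps^2}\Bigr)\ \text{ for sequential pilots},\qquad
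\Theta\Bigl(\frac{\Delta}{\eps^2}+\frac{\Delta}{K\eps^3}\Bigr)\ \text{ for offline pilots}.
\]
\end{theorem}

The algorithms do not need to know $n$ or $m$, and the lower bounds hold already for $n=m=2$. The theorems identify the point at which further offers stop helping.

\begin{corollary}[Offers Needed for the Optimal Sample Complexity]\label{cor:offers}
A sequential pilot with $k\ge2$ can learn from $O(\ln(1/\delta)/\eps^2)$ agents if and only if
\[
k=\Omega(\ln^2(1/\eps))\ \text{ for committed offers},\qquad k\ge2\log_2\ln(1/\eps)-O(1)\ \text{ for responsive offers}.
\]
For constant $\delta$, the corresponding condition is $K=\Omega(\ln^3(1/\eps))$ for offline learning and for sequential estimation, and $K=\Omega(1/\eps)$ for offline estimation.
\end{corollary}

\subsection{Related Work}

Learning contracts from sampled types was introduced by \citet{pseudo}. In online contract design \citep{ho,zhu}, each agent receives one offer and only a realized outcome is observed. Our model limits the offers, but it keeps the exact feedback of the offline model and does not cover outcome noise.

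Posted pricing is a special case of our problem. An agent who can produce reward $1$ at cost $c$ behaves like a buyer of value $1-c$ facing the price $1-\alpha$. Our lower bounds use only such agents, so both theorems also hold for pricing with values in $[0,1]$. With one price per buyer, learning needs $\Omega(1/\eps^3)$ buyers \citep{paesleme}; see also \citet{kleinberg}, and \citet{okoroafor} for estimation. This is why we assume $k\ge2$. \citet{jin} study a different tradeoff, between fully observed buyers and buyers who face a single price.

Several of our tools come from other areas. Writing a prefix as a union of dyadic intervals is the binary tree method of \citet{dwork} and \citet{chan}. Its logarithmic overhead was recently shown to be necessary for private counting \citep{bairaktari,harrison}, and sharp logarithmic rates also arise in locally private estimation of distribution functions \citep{liu}. Bounding the information in a short message by a trace is an idea from distributed estimation \citep{barnes,acharya}. Our selection procedure plays the role that median elimination \citep{evendar} plays for unstructured bandits.

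\subsection{Comparison to Previous Work}

With unlimited offers, \citet{hogsgaard} shows that $O(\Delta/\eps^2)$ agents suffice for both learning and estimation, matching a lower bound of \citet{pseudo}. Corollary~\ref{cor:offers} keeps this number of agents for learning, while reducing the offers per agent from $\Theta(1/\eps)$ to $\Theta(\ln^2(1/\eps))$, or to $\Theta(\ln\ln(1/\eps))$ responsive ones. It also shows that $\Theta(1/\eps)$ committed offers are necessary for an offline pilot that delivers his uniform guarantee.

The closest work on few offers concerns two-point feedback. \citet{dai} show that two choices per buyer make dynamic pricing essentially as easy as it is with full feedback. \citet{zuo} obtains $\widetilde O(\sqrt T)$-type regret bounds from two observations of a loss of bounded variation, and applies them to pricing; see also \citet{eldowa}. We therefore regard the drop from $1/\eps^3$ to $\widetilde O(1/\eps^2)$ at $k=2$ as known. What we add is the exact order in $\eps$, $\delta$ and $k$, which to our knowledge is new for pricing as well. In particular, no constant number of offers matches full information up to a constant factor, and the optimal loss is $\Theta(\ln^2(1/\eps))$. By Theorem~\ref{thm:est}, for constant $k$ and $\delta$, no algorithm that first estimates all the utilities can attain it.

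\section{Proof Overview and Formal Proofs}

We first describe the ideas. We then derive Corollary~\ref{cor:offers}, and finally prove the upper and the lower bounds.

Since the reward is monotone in $\alpha$, the function $\alpha\mapsto\alpha+u_p(\theta,\alpha)$ is a distribution function. We can therefore attach a random position to each agent, in such a way that two offers reveal whether the position lies in a given interval. Suppose that positions are roughly uniform, which a preliminary step will ensure. At dyadic level $j$ there are $2^j$ intervals, and the indicator of each has variance about $2^{-j}$. Hence all levels cost the same: about $\tau$ agents estimate every interval of a level with variance $1/\tau$. A contract's utility involves $O(L)$ intervals, one per level. Taking $\tau\approx L/\eps^2$ thus estimates any given utility to within $\eps$, using $L^2/\eps^2$ agents in total. A union bound over the contracts costs a third factor of $L$.

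Median elimination avoids such a union bound by repeatedly discarding half of the candidates. Here that saves almost nothing, because the survivors may still occupy nearly every level of the tree. A plain recursion does no better. If we select a winner in each subtree of half the depth and then select among the winners, the two errors add up. Each stage must then be twice as accurate, and the cost is again cubic in the depth.

We arrange for the two errors to combine by a maximum instead. After the first stage we estimate the winners' utilities, without a union bound, and flag a small constant fraction of the subtrees, those with the highest estimates. The flagged subtrees are few enough to be solved again with much greater accuracy. If the optimal subtree is flagged, the error of the first stage disappears. If it is not, then the winner of a random flagged subtree is about as good as its winner, and the second stage is not needed.

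For the lower bounds, we start from a population for which all contracts in $[0,1/2]$ are optimal. We raise the utility near a random point by about $\eps/L$ at each of $\Theta(L)$ scales. The perturbations are built from orthonormal functions, and an agent's responses see only a projection of rank $O(K)$. Each agent therefore supplies $O(K\eps^2/L^2)$ information. Sequential learning needs $\Omega(\Delta)$ information, while offline learning and estimation also need $\Omega(L)$.

\subsection{Proof of Corollary~\ref{cor:offers}}

The sequential bound of Theorem~\ref{thm:main} is $O(\Delta/\eps^2)$ exactly when $L^2/K=O(1)$. Substituting $K=k$ and $K=2^k$ gives the first claim. For constant $\delta$, the other three bounds are $O(1/\eps^2)$ exactly when $L^3/K$, $L^3/K$ and $1/(\eps K)$, respectively, are $O(1)$. \qed

\subsection{Proof of the Upper Bounds}

The only property of contracts that we use is the following lemma of \citet{combinatorial}, whose proof is recalled in Appendix~\ref{app:mono}. The standard inequalities that we use are stated in Appendix~\ref{app:ineq}.

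\begin{lemma}\label{lem:mono}
For every type $\theta$, the reward $r_p(\theta,\alpha)$ is non-decreasing in $\alpha$.
\end{lemma}

It follows that $g(\theta,\alpha)=\alpha+u_p(\theta,\alpha)=1-(1-\alpha)(1-r_p(\theta,\alpha))$ is non-decreasing in $\alpha$, takes values in $[0,1]$, and equals $1$ at $\alpha=1$. In particular,
\begin{equation}\label{eq:round}
u_p(\cD,\alpha')\ge u_p(\cD,\alpha)-(\alpha'-\alpha)\qquad\text{for }\alpha'\ge\alpha.
\end{equation}

Let $M$ be the least power of two with $M\ge9/\eps$. We fix contracts $\alpha_1\le\dots\le\alpha_M=1$ and write $\mu_a=u_p(\cD,\alpha_a)$. For learning we take $\alpha_a=a/M$, so that $\max_a\mu_a\ge\OPT-1/M$ by \eqref{eq:round}. For estimation we take the points of $D_\eps$, followed by copies of $1$. For each agent $\theta$, the pilot draws an independent uniform $U\in(0,1]$, and we put $Z=\min\{a\in[M]:g(\theta,\alpha_a)\ge U\}$. Offering $\alpha_a$ reveals whether $Z\le a$, and
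\begin{equation}\label{eq:cdf}
\Pr[Z\le a]=\alpha_a+\mu_a.
\end{equation}

More generally, a \emph{position} is a positive integer $Y$, determined by an agent's type and by fresh randomness of the pilot, such that any question ``is $Y\le i$?'' can be answered with at most one offer. A \emph{query} asks whether $i<Y\le i'$.

Let $w$ be the largest power of two not exceeding $\min\{M,\max\{1,K/4\}\}$. One agent can answer any $w$ queries. With committed offers, we test all $2w\le k$ endpoints. With responsive offers, the endpoints cut the line into at most $2w+1\le2^k$ pieces, and binary search finds the piece containing $Y$.

As a consequence, $w$ procedures that each make at most $t$ queries, one per fresh agent, can be run \emph{in parallel} on $t$ agents: the $i$th agent answers the $i$th query of every procedure. The runs are dependent, but each has the same law as if it were run alone.

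Either $w\ge K/8$ or $w=M$. In the latter case $L^2\Delta/w$, $L^3/w$ and $\Delta/(\eps w)$ are all $O(\Delta)$. It therefore suffices to prove the upper bounds with $w$ in place of $K$. We use three lemmas, of which the second is the main one.

\begin{lemma}[Flattening]\label{lem:flat}
Using $O(M^2(L+\Delta)/w)$ agents, a pilot can define, for the remaining agents, a position $Y\in[8M]$ and a non-decreasing surjection $\pi:[8M]\to[M]$ with $\pi(Y)=Z$. With probability at least $1-\delta$, this position satisfies $\Pr[Y=i]\le1/M$ for all $i$.
\end{lemma}

\begin{lemma}[Selection]\label{lem:select}
Let $Y$ be a position with $\Pr[Y=i]\le1/M$ for all $i$. Give $i$ the score $\nu(i)=\Pr[Y\le i]-x_i$, where the numbers $x_i$ are known. Let an interval $I$ of integers be divided into $2^h$ equal intervals, each containing one given candidate. Let $0<\eta\le1/M$ and $0<\delta\le2^{-15}$. There is a procedure $\Select(I,h,\eta,\delta)$ that makes at most
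\[
C\,\frac{|I|}{M}\,\frac{h^2\ln(1/\delta)}{\eta^2}
\]
queries, one per agent, and with probability at least $1-\delta$ returns a candidate whose score is within $\eta$ of the best candidate's. Here $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[Simultaneous Estimates]\label{lem:all}
Let $Y\in[N]$ be a position, where $N\in\{M,8M\}$. Suppose that the unknown numbers $\lambda_i\ge1$ satisfy $\Pr[i<Y\le i']\le\lambda_i(i'-i)/M$ for all $i<i'\le N$. With queries fixed in advance, $O(M^2(\Delta+L^2(L+\Delta)/w))$ agents give estimates $\widehat F_i$ such that, with probability at least $1-\delta$,
\[
|\widehat F_i-\Pr[Y\le i]|\le2\sqrt{\lambda_i}/M\qquad\text{for all }i\in[N].
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
\emph{Sequential pilots.} Apply Lemma~\ref{lem:flat} with failure probability $\delta/3$, and set $x_i=\alpha_{\pi(i)}$. By \eqref{eq:cdf} we have $\nu(i)\le\mu_{\pi(i)}$, with equality when $i$ is the last element of its fiber under $\pi$. Hence $\max_i\nu(i)\ge\OPT-1/M$.

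Divide $[8M]$ into $w$ equal intervals, and let every integer be a candidate. Run $\Select$ on the $w$ intervals in parallel, with $\eta=1/M$ and failure probability $\min\{\delta/3,2^{-15}\}$. Since $|I|/M=8/w$ and $h=O(L)$, this takes $O(M^2L^2\Delta/w)$ agents. Only the run containing a fixed maximizer of $\nu$ needs to succeed.

Finally, ask each of $O(M^2\Delta)$ fresh agents whether $Y\le i$, for all $w$ returned candidates $i$. By the DKW inequality, with probability at least $1-\delta/3$ this estimates all their scores to within $1/M$. Let $\widehat\imath$ have the highest estimated score, and return $x_{\widehat\imath}$. With probability at least $1-\delta$,
\[
u_p(\cD,x_{\widehat\imath})\ge\nu(\widehat\imath)\ge\max_i\nu(i)-3/M\ge\OPT-\eps.
\]

\emph{Offline pilots.} We cannot flatten, but little mass lies just to the right of a good contract, and this is enough. Let $\gamma_a=\max_b\mu_b-\mu_a$. For $b>a$, \eqref{eq:cdf} gives
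\[
\Pr[a<Z\le b]=\frac{b-a}{M}+\mu_b-\mu_a\le(1+M\gamma_a)\frac{b-a}{M}.
\]
So Lemma~\ref{lem:all} applies to $Z$ with $\lambda_a=1+M\gamma_a$. Return $\alpha_{\widehat a}$, where $\widehat a$ maximizes $\widehat F_a-\alpha_a$. On the event of the lemma, comparison with a maximizer of $\mu$ gives $M\gamma_{\widehat a}\le2+2\sqrt{1+M\gamma_{\widehat a}}$. This forces $M\gamma_{\widehat a}\le8$, so $\mu_{\widehat a}\ge\OPT-9/M\ge\OPT-\eps$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:est}]
\emph{Sequential pilots.} Apply Lemma~\ref{lem:flat}, and then Lemma~\ref{lem:all} with all $\lambda_i=1$, each with failure probability $\delta/2$. Since $\Pr[Z\le a]=\Pr[Y\le\max\pi^{-1}(a)]$, this gives every $\mu_a$ to within $2/M$.

\emph{Offline pilots.} Divide $[M]$ into $M/w$ intervals of length $w$. For each agent, choose one of them uniformly at random and query its $w$ singletons. This reveals $Z$ with probability $w/M$, independently of the value of $Z$. The revealed values are therefore independent copies of $Z$. Let $t=\lceil M^2\ln(4/\delta)\rceil$ and use $2tM/w=O(M^3\Delta/w)$ agents. By the Chernoff bound, at least $t$ values are revealed, except with probability $e^{-t/4}\le\delta/2$. By the DKW inequality and \eqref{eq:cdf}, they give every $\mu_a$ to within $1/M$, except with probability $\delta/2$.
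\end{proof}

It remains to prove the three lemmas. Lemmas~\ref{lem:select} and~\ref{lem:all} both use the following form of the binary tree method. For $i\in[2^h]$ and $0\le j\le h$, let $i^{(j)}$ denote $i$ rounded up to a multiple of $2^{h-j}$.

\begin{lemma}\label{lem:tree}
Let $Y$ be a position, $h\ge1$, and $y_1\le\dots\le y_{2^h}$. Let $\beta,\delta\in(0,1)$ and $\sigma\ge2^h\beta$. At most $9\sigma h^2\ln(2/\delta)/\beta^2$ queries, fixed in advance and one per agent, give estimates $\widehat R_i$ of $R_i=\Pr[y_i<Y\le y_{2^h}]$ with the following property. For every $i$ and $\lambda\ge1$ such that
\[
\Pr[y_i<Y\le y_{i^{(j)}}]\le\lambda\sigma2^{-j}\qquad\text{for }0\le j<h,
\]
we have $|\widehat R_i-R_i|\le\beta\sqrt\lambda$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\ell=\ln(2/\delta)$. For $j\in[h]$, the intervals of level $j$ are $(y_{(2b-1)2^{h-j}},\,y_{2b\cdot2^{h-j}}]$ for $b\in[2^{j-1}]$. Query each of them $t_j=\lceil9\sigma2^{-j}h\ell/\beta^2\rceil$ times. The number being rounded is at least $9h\ell/\beta\ge1$, so rounding at most doubles it. This gives the bound on the number of queries.

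The interval $(y_i,y_{2^h}]$ is the disjoint union of the intervals $(y_{i^{(j)}},y_{i^{(j-1)}}]$ for $j\in[h]$. The $j$th of these is empty or of level $j$, and it has probability at most $2\lambda\sigma2^{-j}$. Let $\widehat R_i$ be the sum of their empirical frequencies. This estimate is unbiased, and it is a sum of independent terms in $[0,\beta/(9\ell)]$. Its variance is at most
\[
\sum_{j=1}^h\frac{2\lambda\sigma2^{-j}}{t_j}\le\frac{2\lambda\beta^2}{9\ell}.
\]
By Bernstein's inequality, with probability at least $1-\delta$ the error is at most $\frac23\beta\sqrt\lambda+\frac19\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Put $\sigma=|I|/M$. Suppose that $I$ is divided into $2^{h'}\ge2$ equal intervals and that $y_i$ lies in the $i$th one. Then $y_i$ and $y_{i^{(j)}}$ lie in a common interval of length $|I|2^{-j}$, which has probability at most $\sigma2^{-j}$. Also, $2^{h'}\beta\le\sigma$ for every $\beta\le1/M$. So Lemma~\ref{lem:tree} applies with $\lambda=1$. Since
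\[
\nu(y_i)=\Pr[Y\le y_{2^{h'}}]-R_i-x_{y_i},
\]
it estimates the scores of the $y_i$ up to a common additive constant. We only compare estimates with each other, so we ignore this constant. Similarly, the case $h=1$ of Lemma~\ref{lem:tree} estimates the difference between the scores of any two points of $I$.

We use induction on $h$. For $h=0$, return the only candidate. For $1\le h\le24$, estimate all scores with accuracy $\eta/2$ and failure probability $2^{-24}\delta$ each, and return the candidate with the highest estimate. This meets the claimed bound if $C$ is large enough. For $h\ge25$, use Algorithm~\ref{alg:select}.

\begin{algorithm}[H]
\caption{$\Select(I,h,\eta,\delta)$ for $h\ge25$}\label{alg:select}
Set $h_1=\lceil h/2\rceil$, $h_2=\lfloor h/2\rfloor$, $\eta'=17\eta/20$, $\beta=\eta/20$ and $\rho=2^{-12}$. Divide $I$ into $2^{h_1}$ equal intervals $I_v$, each holding $2^{h_2}$ candidates. Every query uses a fresh agent.
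\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item For every $v$, let $y_v=\Select(I_v,h_2,\eta',\delta/8)$.
\item Estimate the scores of the $y_v$ by Lemma~\ref{lem:tree}, with accuracy $\beta$ and failure probability $\rho\delta/8$ each. Flag the $\rho2^{h_1}$ indices with the highest estimates. Let $b$ be a uniformly random flagged index.
\item For flagged $v$, let $z_v=\Select(I_v,h_2,\beta,\delta/8)$. For all other $v$, let $z_v=y_v$.
\item Let $z=\Select(I,h_1,\eta',\delta/8)$, run on the candidates $z_v$.
\item Estimate $\nu(z)-\nu(y_b)$ with accuracy $\beta$ and failure probability $\delta/8$. Return $z$ if the estimate is non-negative, and $y_b$ otherwise.
\end{enumerate}
\end{algorithm}

\emph{Correctness.} Fix a best candidate, with score $\nu^\star$, and let $I_{v^\star}$ contain it. We claim that each of the following six events has probability at most $\delta/8$:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=3pt]
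\item the call for $v^\star$ in Step 1 fails;
\item the estimate for $y_{v^\star}$ in Step 2 errs by more than $\beta$;
\item the estimate for $y_b$ in Step 2 errs by more than $\beta$;
\item $v^\star$ is flagged and its call in Step 3 fails;
\item the call in Step 4 fails;
\item the estimate in Step 5 errs by more than $\beta$.
\end{enumerate}
Except for (iii), this follows from the induction hypothesis or from Lemma~\ref{lem:tree}, conditionally on the earlier steps. For (iii), let $W$ be the number of indices whose estimates err by more than $\beta$. Given the estimates, $b$ is one of them with probability at most $W/(\rho2^{h_1})$. The claim follows from $\E[W]\le2^{h_1}\rho\delta/8$.

Suppose that none of the six events occurs. If $v^\star$ is flagged, then
\[
\nu(z)\ge\nu(z_{v^\star})-\eta'\ge\nu^\star-\eta'-\beta.
\]
If $v^\star$ is not flagged, then the estimate for $y_b$ is at least that for $y_{v^\star}$, so
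\[
\nu(y_b)\ge\nu(y_{v^\star})-2\beta\ge\nu^\star-\eta'-2\beta.
\]
Step 5 loses at most $\beta$ against the better of $z$ and $y_b$. The returned score is thus at least $\nu^\star-\eta'-3\beta=\nu^\star-\eta$.

\emph{Number of queries.} The intervals in Step 1 have total length $|I|$, and those in Step 3 have total length $\rho|I|$. By induction, Steps 1, 3 and 4 make at most
\[
C\sigma\ln(8/\delta)\Bigl(\frac{h_1^2+h_2^2}{\eta'^2}+\frac{\rho h_2^2}{\beta^2}\Bigr)
\le C\sigma\cdot1.2\ln(1/\delta)\cdot(0.7+0.025)\frac{h^2}{\eta^2}
=0.87\,C\sigma\frac{h^2\ln(1/\delta)}{\eta^2}
\]
queries. Here we used $\delta\le2^{-15}$, $h_1^2+h_2^2\le0.501h^2$ and $h_2\le h/2$. By Lemma~\ref{lem:tree}, Steps 2 and 5 make at most $C'\sigma h^2\ln(1/\delta)/\eta^2$ queries, where $C'$ is an absolute constant that does not depend on $C$. Taking $C\ge8C'$ closes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
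Divide $[N]$ into $w$ intervals of length $2^h=N/w$. By the DKW inequality, $O(M^2\Delta)$ agents estimate $\Pr[Y\le i]$ at all $w$ right endpoints to within $1/M$, except with probability $\delta/2$. If $h=0$, we are done.

Otherwise, apply Lemma~\ref{lem:tree} in parallel to the integers of each interval, with $\sigma=2^h/M\le8/w$, $\beta=1/M$ and failure probability $\delta/(2N)$. This takes $O(M^2L^2(L+\Delta)/w)$ agents. Rounding up to a multiple of $2^{h-j}$ moves an integer by less than $2^{h-j}$, so the hypothesis of that lemma holds at $i$ with $\lambda=\lambda_i$. Let $\widehat F_i$ be the estimate at the right endpoint of the interval containing $i$, minus the estimated mass between $i$ and that endpoint. A union bound over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $p_a=\Pr[Z=a]$ and $\ell=\ln(2M/\delta)$. Query each singleton on $t=\lceil4M\ell\rceil$ agents, with $w$ singletons per agent. This takes $tM/w$ agents. By Bernstein's inequality, with probability at least $1-\delta$ all the empirical frequencies satisfy
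\[
|\widehat p_a-p_a|\le\sqrt{2p_a\ell/t}+\ell/t\le p_a/2+2\ell/t\le(p_a+1/M)/2.
\]
On this event the integers $d_a=\lceil2M\widehat p_a\rceil+1$ satisfy $d_a\ge Mp_a$ and $\sum_ad_a\le6M$. Increase $d_M$ until the sum is $8M$. (If the sum already exceeds $8M$, set every $d_a=8$.)

Let $S_a=d_1+\dots+d_a$, and let $\pi(i)=a$ for $S_{a-1}<i\le S_a$. For each later agent, draw an independent uniform $V\in(0,1]$ and put $Y=S_{Z-1}+\lceil Vd_Z\rceil$. Then $\pi(Y)=Z$. For $a=\pi(i)$ we have $\Pr[Y=i]=p_a/d_a$, which is at most $1/M$ on the event above. Moreover, $Y\le i$ is equivalent to $Z\le a$ if $S_{a-1}+\lceil Vd_a\rceil\le i$, and to $Z\le a-1$ otherwise. The pilot knows which case holds, so $Y$ is a position.
\end{proof}

\subsection{Proof of the Lower Bounds}

Let $n=m=2$ and $r=(0,1)$. Action $i$ produces outcome $i$ with certainty, and action $2$ costs $c\in[0,1/2]$. Then $u_p(\theta,\alpha)=(1-\alpha)\mathbf 1\{c\le\alpha\}$.

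Fix a pilot with $s$ agents. Its \emph{transcript} $T$ consists of its random seed and all responses. Given the seed and the earlier responses, observing agent $i$ is equivalent to learning which cell contains her cost, in a partition of $[0,1/2]$ into at most $2K$ intervals. Indeed, there are at most $k+1$ cells for committed offers, and at most $2^k$ for responsive ones. For an offline pilot, the partitions depend only on the seed.

We repeatedly use that, for every event $A$,
\begin{equation}\label{eq:kl}
\KL(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2.
\end{equation}
Since $\delta\le1/4$, the right-hand side is at least $\Delta/4$ whenever $P(A)\ge3/4$ and $Q(A)\le\delta$.

We now define the hard populations. Let $\varphi(z)=z/(1+z)$, which maps $[0,1]$ onto $[0,1/2]$. For a density $q$ on $[0,1]$, let $\cD_q$ have $c=0$ with probability $1/2$, and otherwise $c=\varphi(z)$ with $z\sim q$. Write $P_q$ for the resulting law of $T$. Since $1-\varphi(z)=1/(1+z)$,
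\begin{equation}\label{eq:util}
u_p(\cD_q,\varphi(z))=\frac12+\frac1{2(1+z)}\int_0^z(q-1).
\end{equation}
Every contract above $1/2$ has utility below $1/2$.

Let $H=\lfloor\frac18\log_2(1/\eps)\rfloor$ and $\zeta=192\eps/H$. Let $\cI$ be the family of dyadic subintervals of $[0,1)$ with lengths $2^{-j}$, for $H\le j<2H$. We call those of length $2^{-H}$ \emph{blocks}. For a dyadic interval $I$, let $\psi_I$ and $e_I$ vanish outside $I$ and take the following values on its four quarters:
\[
\psi_I:\ |I|^{-1/2}(1,1,-1,-1),\qquad e_I:\ |I|^{-1/2}(1,-1,-1,1).
\]
The $\psi_I$ are the Haar functions, which are orthonormal in $L^2[0,1]$. The $e_I$ are orthonormal too, because $e_I=(\psi_{I^-}-\psi_{I^+})/\sqrt2$, where $I^-$ and $I^+$ are the halves of $I$. For $x\in[0,1)$, put
\[
v_x=\zeta\sum_{I\in\cI}\psi_I(x)\,e_I,\qquad B_x(z)=\int_0^zv_x.
\]
The function $v_x$ has integral zero, and both $v_x$ and $B_x$ vanish outside the block containing $x$. For small enough $\eps_0$ we have $\|v_x\|_\infty\le\zeta4^H\le1/4$.

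\begin{lemma}\label{lem:hard}
There is a random point $X\in[0,1)$, lying in a uniformly random block, such that $B_X(X)\ge12\eps$ always, and the following hold with $\kappa=6\zeta^2Ks$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=3pt]
\item For every density $q\ge3/4$, we have $\E_X[\KL(P_q\|P_{q+v_X})]\le\kappa$.
\item If the pilot is offline, then also $\E_X[\KL(P_{1+v_X}\|P_1)]\le\kappa$.
\end{enumerate}
\end{lemma}

Since $H=\Theta(L)$, we have $s=\Theta(\kappa L^2/(K\eps^2))$. Thus lower bounds on $\kappa$ give lower bounds on $s$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The term $\Delta/\eps^2$ is due to \citet{pseudo}, and we include a short argument. Let $c=0$ with probability $1/2\pm2\eps$, and $c=1/2$ otherwise. Every $\eps$-optimal contract is below $1/2$ for the plus sign, and at least $1/2$ for the minus sign. The two transcripts have divergence $O(s\eps^2)$, which must be at least $\Delta/4$ by \eqref{eq:kl}.

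Next, let $P$ be the law of $(X,T)$ when $T\sim P_1$ is independent of $X$. Let $Q$ be its law when $T\sim P_{1+v_X}$ given $X$. Let $A$ be the event that the returned contract lies in the image under $\varphi$ of the block containing $X$. Then $P(A)\le2^{-H}\le1/4$. Under $\cD_{1+v_X}$, equation \eqref{eq:util} shows that $\varphi(X)$ has utility at least $1/2+3\eps$, while every contract outside that image has utility at most $1/2$. Hence $Q(A)\ge1-\delta$.

Lemma~\ref{lem:hard}(a), together with \eqref{eq:kl} for the complement of $A$, gives $\kappa\ge\KL(P\|Q)\ge\Delta/4$. This proves the sequential bound. For an offline pilot, Lemma~\ref{lem:hard}(b) and \eqref{eq:kl} give in addition
\[
\kappa\ge\KL(Q\|P)\ge\tfrac34H\ln2-\ln2=\Omega(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:est}]
The grid $D_\eps$ contains an $\eps$-optimal contract. This follows from \eqref{eq:round}, because contracts beyond the last grid point have utility less than $\eps$. A pilot that estimates therefore learns with accuracy $3\eps$. Theorem~\ref{thm:main} then supplies the terms $\Delta/\eps^2$ and $L^2\Delta/(K\eps^2)$.

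\emph{Sequential pilots.} It remains to show that $\kappa=\Omega(L)$. A sequential pilot could detect the perturbation and concentrate its offers there, so we hide it in a random background. Let $\xi=(\xi_I)_{I\in\cI}$ be independent of $X$, with independent coordinates uniform on $[-b,b]$, where $b=\zeta H4^H$. Put $q_\xi=1+\sum_I\xi_Ie_I$. For small enough $\eps_0$,
\[
\|q_\xi-1\|_\infty\le bH2^H=192\eps H8^H\le1/4.
\]
So $q_\xi\ge3/4$, and $q_\xi$ and $q_\xi\pm v_x$ are densities. Say that $T$ \emph{fits} $q$ if the returned estimate is within $\eps$ of $u_p(\cD_q,\cdot)$ on $D_\eps$.

We first show that no transcript fits both $q_\xi-v_x$ and $q_\xi-v_{x'}$, when $x$ and $x'$ are possible values of $X$ in different blocks. Choose $\alpha\in D_\eps\cap[0,1/2]$ within $\eps$ of $\varphi(x)$, and let $z=\varphi^{-1}(\alpha)$. As $\varphi^{-1}$ is $4$-Lipschitz, $|z-x|\le4\eps$. The function $B_x-B_{x'}$ is $\frac12$-Lipschitz and is at least $12\eps$ at $x$, so it is at least $10\eps$ at $z$. By \eqref{eq:util}, the two utilities at $\alpha$ differ by at least $10\eps/4>2\eps$.

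Let $P$ and $Q$ be the laws of $(X,\xi,T)$ when $T\sim P_{q_\xi}$ and when $T\sim P_{q_\xi+v_X}$, respectively. Let $A$ be the event that $T$ fits $q_\xi$. Then $P(A)\ge3/4$, and $\KL(P\|Q)\le\kappa$ by Lemma~\ref{lem:hard}(a).

To bound $Q(A)$, put $\xi'_I=\xi_I+\zeta\psi_I(X)$, so that $q_{\xi'}=q_\xi+v_X$. Given $X$, this shifts $H$ coordinates, each by at most $\zeta2^H$. The conditional laws of $\xi'$ and $\xi$ are thus within total variation distance $H\zeta2^H/(2b)\le2^{-H}$. Hence
\[
Q(A)=\E\bigl[P_{q_{\xi'}}(T\text{ fits }q_{\xi'}-v_X)\bigr]
\le2^{-H}+\E\bigl[P_{q_\xi}(T\text{ fits }q_\xi-v_X)\bigr]\le2\cdot2^{-H}.
\]
The last step holds because, in the second expectation, $X$ is independent of $(\xi,T)$, and the values of $X$ for which $T$ fits lie in a single block. Now \eqref{eq:kl} gives $\kappa\ge\frac34(H-1)\ln2-\ln2=\Omega(L)$.

\emph{Offline pilots.} For $1\le a\le J=\lfloor1/(2\eps)\rfloor-1$, let $c=a\eps$ with probability $1/2\pm3\eps$, and $c=(a+1)\eps$ otherwise. Let $P_a^\pm$ be the two laws of $T$. The two utilities at $a\eps$ differ by at least $3\eps$, so $\KL(P_a^+\|P_a^-)\ge\Delta/4$ by \eqref{eq:kl}. Given the seed, an agent contributes $O(\eps^2)$ to this divergence if her partition separates $a\eps$ from $(a+1)\eps$, and nothing otherwise. Her partition depends only on the seed, and it separates at most $2K$ of these pairs. Summing over $a$ gives $J\Delta/4\le O(\eps^2Ks)$, so $s=\Omega(\Delta/(K\eps^3))$.
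\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $\Lambda_j(x)=2\operatorname{dist}(2^{j+1}x,\mathbb Z)$. If $|I|=2^{-j}$, the primitive of $e_I$ is a tent of height $|I|^{1/2}/4$ on the left half of $I$, and the negative of such a tent on the right half. Thus $\psi_I(x)\int_0^xe_I=\Lambda_j(x)/4$ for $x\in I$, and
\[
B_x(x)=\frac\zeta4\sum_{j=H}^{2H-1}\Lambda_j(x).
\]
The sum takes values in $[0,H]$, has mean $H/2$, and is $2^{-H}$-periodic. The set $\cX$ on which it is at least $H/4$ therefore has measure at least $1/3$, shared equally among the blocks. Let $X$ be uniform on $\cX$. Then $B_X(X)\ge\zeta H/16=12\eps$.

Let $\Pi$ be an orthogonal projection of $L^2[0,1]$ with rank at most $2K$. The density of $X$ is at most $3$. Using the orthonormality of the $\psi_I$, and then that of the $e_I$, we get
\begin{equation}\label{eq:trace}
\E_X\|\Pi v_X\|_2^2\le3\int_0^1\|\Pi v_x\|_2^2\,dx=3\zeta^2\sum_{I\in\cI}\|\Pi e_I\|_2^2\le3\zeta^2\operatorname{rank}\Pi\le6\zeta^2K.
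\end{equation}

Pull the partition for agent $i$ back to $[0,1]$ through $\varphi$. Let $\Pi_i$ be the orthogonal projection onto the functions that are constant on its cells, so $\Pi_i$ has rank at most $2K$. Consider densities $q$ and $q'$ with $q'\ge1/2$. The populations $\cD_q$ and $\cD_{q'}$ share the component $c=0$, which has weight $1/2$. By convexity and the bound $\KL\le\chi^2$, the conditional divergence between the responses of agent $i$ is at most
\[
\frac12\sum_{G}\frac{\bigl(\int_G(q-q')\bigr)^2}{\int_Gq'}\le\sum_G\frac{\bigl(\int_G(q-q')\bigr)^2}{|G|}=\|\Pi_i(q-q')\|_2^2,
\]
where $G$ ranges over the cells of positive length. The chain rule gives
\[
\KL(P_q\|P_{q'})\le\E_{T\sim P_q}\sum_{i=1}^s\|\Pi_i(q-q')\|_2^2.
\]
In (a), the projections are generated under $P_q$, so their law does not depend on $X$. In (b), they depend only on the seed, so the same is true. In both cases we average over $X$ and apply \eqref{eq:trace} to each of the $s$ terms.
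\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2020)]{acharya}
J.~Acharya, C.~L. Canonne, and H.~Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Transactions on Information Theory}, 2020.

\bibitem[Bairaktari et~al.(2026)]{bairaktari}
K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem[Barnes et~al.(2020)]{barnes}
L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 2020.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chan et~al.(2011)]{chan}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 2011.

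\bibitem[Dai et~al.(2026)]{dai}
Y.~Dai, T.~Lin, and A.~Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

\bibitem[D\"utting et~al.(2021)]{combinatorial}
P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Combinatorial contracts. In \emph{FOCS}, 2021.

\bibitem[D\"utting et~al.(2025)]{pseudo}
P.~D\"utting, M.~Feldman, T.~Ponitka, and E.~Soumalias. The pseudo-dimension of contracts. arXiv:2501.14474, 2025.

\bibitem[Dwork et~al.(2010)]{dwork}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Eldowa and Gaillard(2026)]{eldowa}
K.~Eldowa and P.~Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 2006.

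\bibitem[Harrison and Leeman(2026)]{harrison}
C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

\bibitem[Ho et~al.(2014)]{ho}
C.-J. Ho, A.~Slivkins, and J.~W. Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. In \emph{EC}, 2014.

\bibitem[H{\o}gsgaard(2026)]{hogsgaard}
M.~M. H{\o}gsgaard. The optimal sample complexity of linear contracts. arXiv:2601.01496, 2026.

\bibitem[Jin et~al.(2026)]{jin}
Y.~Jin, W.~Tang, Y.~Wang, and M.~Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.

\bibitem[Kleinberg and Leighton(2003)]{kleinberg}
R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

\bibitem[Liu et~al.(2026)]{liu}
Y.~Liu, X.~Chang, and Q.~Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

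\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.

\bibitem[Okoroafor et~al.(2023)]{okoroafor}
P.~Okoroafor, V.~Gupta, R.~Kleinberg, and E.~Goh. Non-stochastic CDF estimation using threshold queries. arXiv:2301.05682, 2023.

\bibitem[Paes~Leme et~al.(2023)]{paesleme}
R.~Paes~Leme, B.~Sivan, Y.~Teng, and P.~Worah. Pricing query complexity of revenue maximization. In \emph{SODA}, 2023. arXiv:2111.03158.

\bibitem[Zhu et~al.(2023)]{zhu}
B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I. Jordan. The sample complexity of online contract design. In \emph{EC}, 2023. arXiv:2211.05732.

\bibitem[Zuo(2026)]{zuo}
S.~Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Let $\alpha<\alpha'$. Suppose that the actions chosen under these contracts have expected rewards $R,R'$ and costs $c,c'$. Optimality of each choice gives $\alpha R-c\ge\alpha R'-c'$ and $\alpha'R'-c'\ge\alpha'R-c$. The sum of the two inequalities is $(\alpha'-\alpha)(R'-R)\ge0$, so $R'\ge R$. \qed

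\section{Standard Inequalities}\label{app:ineq}

\paragraph{Bernstein and Chernoff \citep{blm}.} Let $S$ be a sum of independent random variables with values in $[0,b]$, and let $\operatorname{Var}(S)\le V$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
|S-\E S|\le\sqrt{2V\ell}+b\ell.
\]
If $b=1$, then also $\Pr[S\le\E S/2]\le e^{-\E S/8}$.

\paragraph{Dvoretzky--Kiefer--Wolfowitz \citep{massart}.} If $\widehat F$ is the empirical distribution function of $t$ independent samples from a distribution function $F$, then $\Pr[\sup_x|\widehat F(x)-F(x)|>\beta]\le2e^{-2t\beta^2}$.

\paragraph{Inequality \eqref{eq:kl}.} Put $p=P(A)$ and $p'=Q(A)$. By the data processing inequality,
\[
\KL(P\|Q)\ge p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}\ge p\ln\frac1{p'}-\ln2,
\]
since the binary entropy is at most $\ln2$.

\end{document}
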